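# Hidden in the Opposite Direction: Settling Robust Covariance Testing by Inner Product Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether a $d$-dimensional Gaussian has identity covariance takes $\Theta(d)$ clean samples, but $\Theta(d^2)$ samples when a constant fraction is contaminated. We determine what happens in between. For contamination rate $\varepsilon$ and Frobenius separation $\alpha$, we find the sample complexity up to logarithmic factors, under both total variation and Huber contamination. It has five regimes. The lower bounds are inner product manipulation attacks. The upper bound filters the data so that no other attack is effective, and then detects this one.

## 1 INTRODUCTION

Testing a high-dimensional model is often much cheaper than learning it, but outliers can remove this advantage. Distinguishing $\Sigma=I$ from $\|\Sigma-I\|_F\ge\alpha$ takes $\Theta(d/\alpha^2)$ clean Gaussian samples (Cai and Ma, 2013). Diakonikolas and Kane (2021) showed that any constant rate of contamination raises the cost to $\Omega(d^2)$, the cost of learning $\Sigma$.

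In this paper, we ask how the cost depends on the contamination rate $\varepsilon$. To our knowledge, this has been open for vanishing $\varepsilon$, even when $\alpha$ is constant.

Our starting point is the work of Xie, Koyejo and Gupta (2019) on Byzantine-tolerant SGD. They observed that bounding distances does not control inner products. Colluding workers can submit identical negative multiples of the true gradient, pass a distance-based defense, and reverse its output. In covariance testing, $\Sigma-I$ plays the role of the true gradient, and this attack turns out to determine the whole sample complexity. Define

$$N_0=\frac d{\alpha^2},\quad N_1=\frac{d^2\varepsilon^3}{\alpha^4},\quad N_2=\frac{d^{4/3}\varepsilon^{2/3}}{\alpha^{8/3}},\quad N_3=\frac{d^{8/5}\varepsilon}{\alpha^{12/5}},\quad N_4=\frac{d^2\varepsilon^2}{\alpha^3},$$

$$n^*=N_0+N_1+\min\{N_2,\;N_3+N_4\}.$$

We make the following contributions.

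- We give a test that uses $\tilde O(n^*)$ samples from any distribution within total variation distance $\varepsilon$ of a centered Gaussian.
- We construct attacks that defeat every test with fewer than $\tilde\Omega(n^*)$ samples. They only add i.i.d. outliers.
- We conclude that, for constant $\alpha$, the complexity is $\tilde\Theta(d+d^{4/3}\varepsilon^{2/3}+d^2\varepsilon^3)$.

## 2 RELATED WORK

Robust estimation solves the problem with $\tilde O(d^2/\alpha^2)$ samples (see Diakonikolas and Kane, 2023). The lower bound of Diakonikolas and Kane (2021) mixes two Gaussians with opposite covariance perturbations. Section 5.1 uses their mixture with a different prior and analysis.

The closest work in technique is Canonne et al. (2023), on Gaussian *mean* testing when outliers are fixed before the clean data are drawn. Their rate contains analogues of $N_0,N_1,N_2$. Our statistics $U_1,U_2$ adapt their sum and variance tests, and our use of correlated outliers follows their lower bound. They mention adversaries that delete part of the clean distribution, but do not analyze them. The terms $N_3,N_4$ have no counterpart in their rate. Vallinayagam, Pensia and Jog (2026) compare contamination models for binary hypothesis testing.

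We also borrow Chebyshev moment matching for Poisson counts from Wu and Yang (2019), and the approach to sparse submatrices of Adamczak et al. (2010).

## 3 PRELIMINARIES

### 3.1 THREAT MODEL

Throughout, $d\ge4$, $0<\varepsilon\le\alpha\le1$, and $G=\mathcal N(0,\Sigma)$.

**Definition 1.** The tester receives i.i.d. samples from $P$. Under *TV contamination*, $d_{TV}(P,G)\le\varepsilon$. Under *Huber contamination*, $P=(1-\varepsilon)G+\varepsilon Q$ for some distribution $Q$. For every such $P$, with probability at least $2/3$, a test must accept if $\Sigma=I$ and reject if $\|\Sigma-I\|_F\ge\alpha$.

Huber contamination is a special case of TV contamination. We prove the upper bound for TV and the lower bounds for Huber.

### 3.2 NOTATION AND TOOLS

Theorems 1 and 3 contain a large constant $C$, and their hypotheses force $n\to\infty$ as $C\to\infty$.

| Notation | Description |
|---|---|
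| $L$ | $\log n$, where $n\ge3$ |
| $a\lesssim b$ | $a\le L^cb$, with $c$ independent of $C$ |
| $a\ll b$ | $a\le L^{-c}b$, with $c\to\infty$ as $C\to\infty$ |
| negligible | at most $n^{-\omega(1)}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_{op}$, $\Vert\cdot\Vert_\nu$ | Euclidean or Frobenius, operator, and $L^2(\nu)$ norms |
| $\phi(x)$ | $(xx^\top-I)/\sqrt2$ |
| $\Phi_S$ | matrix with columns $\phi(x)$, $x\in S$ |

We use five standard facts.

**(T1)** For symmetric $W$, we have $\mathbb E_G\phi=(\Sigma-I)/\sqrt2$ and $\mathrm{Var}_G\langle W,\phi\rangle=\mathrm{tr}(W\Sigma W\Sigma)$. Suppose $\|\Sigma-I\|\le2$. Then $\langle W,\phi\rangle$ has subexponential norm $O(\|W\|)$. Also, except with negligible probability, every subset $S$ of $O(n)$ samples from $G$ has $\|\sum_Sxx^\top\|_{op}\lesssim d+|S|$.

**(T2)** (Tropp, 2012.) Suppose independent positive semidefinite $D\times D$ matrices, and the expectation of their sum, all have operator norm at most $R$. For $t\ge e$, the sum has operator norm above $tR$ with probability at most $D(e/t)^t$.

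**(T3)** Let $\hat\nu_1,\hat\nu_2$ be independent random signed measures with mean $a\,d\nu$ and $\mathrm{Var}\int f\,d\hat\nu_i\le\delta\|f\|_\nu^2$ for all $f$. For a symmetric kernel $\psi$, viewed also as an operator,
$$\mathrm{Var}\iint\psi\,d\hat\nu_1d\hat\nu_2\le2\delta\|\psi a\|_\nu^2+\delta^2\|\psi\|^2_{\nu\times\nu}.$$
This follows by expanding around the means. Empirical measures have $a=1$ and $\delta=1/n$.

**(T4)** Suppose a mixture has a part of mass $1-\delta$ whose likelihood ratio to a reference law has second moment at most $1+\delta'$. Then the mixture is within TV distance $(\delta+\sqrt{2\delta+\delta'})/2$ of that law. For the reference $\mathcal N(0,\Gamma^{-1})$, the likelihood ratios of $\mathcal N(0,\Gamma^{-1}+\Delta)$ and $\mathcal N(0,\Gamma^{-1}+\Delta')$ have inner product $\det(I-\Gamma\Delta\Gamma\Delta')^{-1/2}$, provided $\|\Gamma\Delta\|_{op},\|\Gamma\Delta'\|_{op}<1$.

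**(T5)** (Grenander and Szegő, 1958.) Let $\vartheta_j$ be the eigenphases of a Haar unitary matrix, and let $f$ be smooth and real with $\hat f_0=0$. Then $\mathbb E\exp\sum_jf(\vartheta_j)\le\exp\sum_{l\ge1}l|\hat f_l|^2$. The left side is a Toeplitz determinant, which increases with the dimension to Szegő's limit.

## 4 DEFENSE TECHNIQUES

In this section, we construct a filter and three statistics that prove the upper bound.

**Theorem 1.** *There is a constant $C$ such that, if $\varepsilon\le\alpha/L^C$ and $n\ge L^Cn^*$, then $O(L^2n)$ samples suffice under TV contamination.*

We first make two reductions. We may assume $\varepsilon\ge1/n$, because the hypotheses hold at $\varepsilon=1/n$ whenever $n\gg N_0$.

We may also assume $\|\Sigma-I\|\le2\alpha$, provided we achieve error probability $O(L^{-2})$. Indeed, rejecting when most samples have $\|x\|^2>100d$ handles $\|\Sigma\|_{op}\ge10^4d$. Otherwise, replace each $x$ by $\sqrt t\,x+\sqrt{1-t}\,z$, with fresh $z\sim\mathcal N(0,I)$. This multiplies $\Sigma-I$ by $t$ and does not increase TV distance. We try $O(L)$ dyadic values of $t$ and reject if any run rejects.

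### 4.1 FILTERING

Put
$$\rho=d^2/n+\varepsilon+\alpha^2,\qquad k=\lceil L^2\varepsilon n\rceil.$$
Let $R_1,\dots,R_4$ be sufficiently large fixed powers of $L$, chosen in this order and independently of $C$. Write
$$\langle\phi(x),\phi(y)\rangle=h(x,y)+\bar h(x,y),$$
where $h$ equals the inner product if its magnitude is at most $R_2d$, and is zero otherwise.

**Definition 2** (Filter). A *run* takes $n$ input points and $n$ reference points. Call a set $S'$ of at most $k$ reference points *admissible* if its points satisfy $\|\phi\|^2\le R_1d^2$ and $\|\Phi_{S'}\|_{op}^2\le2L^2R_1n\rho$. The run keeps the lexicographically first set of at least $n-k$ inputs in which every subset $S$ of size at most $k$ satisfies:

1. $\|\phi\|^2\le R_1d^2$ on $S$, $\;\|\Phi_S\|_{op}^2\le R_1n\rho$, and $\|\sum_Sxx^\top\|_{op}\le R_1n\alpha$;
2. $\|(h(x,y))_{x\in S,y\in S'}\|^2_{op}\le R_2\,\varepsilon n^2\rho$ for every admissible $S'$.

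If there is no such set, the run keeps nothing.

Prepare $\lceil L^2\rceil$ independent runs on samples from $P$, each with one uniformly random input position left empty. Let $\Omega$ be the set of points $x$ that every run keeps when $x$ fills its empty position.

**Lemma 1.** *With probability $1-O(L^{-2})$, the following holds after removing a set of negligible $P$-mass from $\Omega$. We have $\|\phi\|\lesssim d$ on $\Omega$, and $P|_\Omega=G'+\beta$, where $G'\le G$, the mass of $G-G'$ is $\lesssim\varepsilon$, and the mass of $\beta$ is at most $\varepsilon$. Moreover,*
$$\Big\|\int\phi\otimes\phi\,d\beta\Big\|_{op}\lesssim\rho,\qquad\Big\|\int xx^\top d\beta\Big\|_{op}\lesssim\alpha,\qquad\|T\|_{op}^2\lesssim\varepsilon\rho,\tag{1}$$
*where $T$ is the operator with kernel $h$ on $L^2(\beta)$.*

*Proof.* Write $P=\min(P,G)+\beta_0$, and call a sample *clean* or *bad* according to its component. Couple each sample with a draw from $G$ that equals it when it is clean. Except with negligible probability, a run contains at most $k$ bad samples.

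*The clean inputs are feasible.* Consider a set $S$ of clean samples, a disjoint set $S'$ of arbitrary samples with $|S'|\le|S|$, and any signs. Condition on $S'$, apply (T1) to the coupled draws, and take a union bound over the $n^{O(|S|)}$ choices. Except with negligible probability, all of them satisfy
$$\Big|\Big\langle\sum_S\pm\phi,\sum_{S'}\pm\phi\Big\rangle\Big|\lesssim|S|\,\Big\|\sum_{S'}\pm\phi\Big\|.\tag{2}$$
A larger $S'$ can be split into blocks of size at most $|S|$. Every unit vector in $\mathbb R^k$ is a combination of normalized $\{0,\pm1\}$ vectors with total coefficient at most $\sqrt{1+\log k}$. Hence, for disjoint $S,S'$ of size at most $k$ with $S$ clean,
$$\|\Phi_S^\top\Phi_{S'}\|_{op}\lesssim\sqrt k\,\|\Phi_{S'}\|_{op}.\tag{3}$$

Let $B$ be the maximum of $\|\Phi_S\|_{op}$ over clean sets of size at most $k$. The off-diagonal part of a quadratic form is four times its average cross term over random bipartitions. So (3) gives $B^2\lesssim d^2+\sqrt kB$, that is, $B^2\lesssim n\rho$. With (T1), this proves condition 1. By (2) for singletons, $\bar h$ vanishes between clean inputs and admissible points. Thus (3) proves condition 2.

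*Passing to the population.* Let $\omega(x)$ be the probability that one run keeps $x$, and put $\beta_*=\omega\beta_0$. For $f\ge0$,
$$n\int f\,d\beta_*=\mathbb E\sum_{\text{kept bad inputs}}f(x).\tag{4}$$
Condition 1 therefore gives the first two bounds of (1) for $\beta_*$, the first with right side $2R_1\rho$.

For the third bound, let $T_*$ be the operator on $L^2(\beta_*)$, and fix $f$ with $\|f\|_{\beta_*}=1$. Mark each bad reference point $y$ independently with probability $\omega(y)$. By (T2), the marked set is admissible except with negligible probability. The function
$$\hat F(x)=\frac1n\sum_{y\text{ marked}}h(x,y)f(y)$$
has mean $T_*f(x)$ and variance $\lesssim d^2/n\le\rho$. When the marked set is admissible, condition 2 gives
$$\sum_{\text{kept bad inputs}}\hat F(x)^2\lesssim\varepsilon\rho\sum_{y\text{ marked}}f(y)^2,$$
and the right side has expectation $\varepsilon\rho n$. The expected sum of $(\hat F-T_*f)^2$ over *all* bad inputs is also $\lesssim\varepsilon\rho n$. The exceptional events contribute negligibly, since $|T_*f|\lesssim d$. By (4), $\|T_*f\|^2_{\beta_*}\lesssim\varepsilon\rho$.

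Finally, $\int(1-\omega)\,dP$ is the expected fraction of inputs that a run discards. Hence $\mathbb E\,P(\Omega^c)\lesssim\varepsilon$. Also $\mathbb E\,P(\Omega\cap\{\omega<1/2\})\le2^{-L^2}$. Apply Markov's inequality to both, and remove $\{\omega<1/2\}$ from $\Omega$. Then $\beta=\beta_0|_\Omega\le2\beta_*$, so $\beta$ inherits (1). ∎

**Remark 1.** The filter may discard clean mass, which TV contamination permits anyway. Because $\Omega$ is fixed before further samples are drawn, those samples remain i.i.d.

### 4.2 DETECTING THE MANIPULATION

**Definition 3** (Test). Draw five fresh batches of size $n$, numbered $0$ to $4$. Let $\hat P_j$ be the empirical measure of batch $j$ restricted to $\Omega$, without renormalization. Put
$$\hat r_j(x)=\int h(x,y)\,d\hat P_j(y),\qquad\hat\mu_j=\int\phi\,d\hat P_j.$$
Let $\Omega'=\{x\in\Omega:|\hat r_0(x)|\le R_3\sqrt\rho\}$ and $\hat P'_j=\hat P_j|_{\Omega'}$. Compute
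$$U_1=\iint h\,d\hat P_1'd\hat P_2',\qquad U_2=\int\hat r_1\hat r_2\,d\hat P_3'-\langle\hat\mu_1,\hat\mu_2\rangle,$$
$$U_3=\iint\hat r_1(x)\,\bar h(x,y)\,\hat r_2(y)\,d\hat P_3'(x)\,d\hat P_4'(y).$$
With $\varsigma=\rho^2\sqrt{\varepsilon/n}$, reject if
$$U_1\ge\alpha^2/10,\quad\text{or}\quad U_2\ge R_4(\varepsilon^2\rho+\rho/\sqrt n),\quad\text{or}\quad U_3\ge R_4(\varepsilon^2\rho^2+\varsigma).$$

*Proof of Theorem 1.* Condition on Lemma 1. All integrands and inverse thresholds are polynomially bounded in $n$, so we omit negligible sets and errors. In particular, (T1) lets us set $\bar h(x,y)=0$ whenever $x,y\in\Omega$ and one of them is clean. The hypotheses give
$$\varepsilon^3\rho\ll\alpha^4.\tag{5}$$

Let $g=\int\phi\,dG'$ and $\mu=g+\int\phi\,d\beta$. By (T1), $\|g-\mathbb E_G\phi\|\lesssim\varepsilon$. Thus $\|g\|\lesssim\varepsilon$ under the null, and $0.45\alpha^2\le\|g\|^2\le4\alpha^2$ under the alternative. By (1),
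$$\|\mu\|\lesssim\alpha+\sqrt{\varepsilon\rho}\lesssim\sqrt\rho,\qquad\|\mu\|_{op}\lesssim\alpha.$$

The function $r=\mathbb E\hat r_j$ equals $\langle\mu,\phi\rangle$ on clean points. On bad points,
$$r=\langle g,\phi\rangle+T1,\qquad\|T1\|_\beta^2\lesssim\varepsilon^2\rho.\tag{6}$$
By Hoeffding's inequality and Fubini's theorem, $|\hat r_0-r|\lesssim\sqrt\rho$ outside a negligible set. So $|r|\lesssim\sqrt\rho$ on $\Omega'$, and $\Omega\setminus\Omega'$ has negligible clean mass.

Condition on $\Omega'$. Put $\beta'=\beta|_{\Omega'}$ and $\bar u=\int\phi\,d\beta'$, and let $T'$ be the operator with kernel $h$ on $L^2(\beta')$. These also obey (1). For $x\in\Omega'$ and every $f$, (T1) and (1) give
$$\mathbb E\,\hat r_j(x)^2\lesssim\rho,\qquad\Big\|\int h(y,\cdot)f(y)\,d\beta'(y)\Big\|^2_{P|_\Omega}\lesssim\rho\|f\|^2_{\beta'}.\tag{7}$$

*First statistic.* We have
$$\mathbb EU_1=\|g\|^2+2\langle g,\bar u\rangle+\langle1,T'1\rangle.$$
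The last term has magnitude $\lesssim\varepsilon\sqrt{\varepsilon\rho}\ll\alpha^2$. By (T3) and (1),
$$\mathrm{Var}\,U_1\lesssim\frac{\alpha^2+(\varepsilon+\alpha^2)\rho}n+\frac{d^2}{n^2}\lesssim\frac{\alpha^2}n+\frac{d^2}{n^2}\ll\alpha^4.$$

*Second statistic.* Let $M=\int\phi\otimes\phi\,dG'$, acting on symmetric matrices. By (T1), $\|M-I\|_{op}\lesssim\alpha$. We have
$$\mathbb EU_2=\|r\|_{\beta'}^2+\langle\mu,(M-I)\mu\rangle.$$
Given batches 1 and 2, the conditional variance has expectation $\lesssim\rho^2/n$ by (7). The conditional mean integrates, against $\hat P_1\times\hat P_2$, the kernel
$$\psi(y,z)=\langle\phi(y),(M-I)\phi(z)\rangle+\int h(x,y)h(x,z)\,d\beta'(x).$$
Under $P|_\Omega$, each summand satisfies $\|\psi1\|^2\lesssim\rho^2$ and $\|\psi\|^2\lesssim n\rho^2$. For the first summand, $\int_\Omega\phi\otimes\phi\,dP$ has operator norm $\lesssim1+\rho$ and trace $\lesssim n\rho$, while $\alpha^2(1+\rho)\le2\rho$. The second is positive semidefinite, with trace $\lesssim n\rho$ and operator norm $\lesssim\rho$ by (7). Hence (T3) gives $\mathrm{Var}\,U_2\lesssim\rho^2/n$.

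*Third statistic.* Only the bad points of batches 3 and 4 contribute. With $v=\int r\phi\,d\beta'$,
$$\mathbb EU_3=\|v\|^2-\langle r,T'r\rangle.$$
By (7) and the law of total variance, the bad parts of $\hat r_1\,d\hat P_3'$ and $\hat r_2\,d\hat P_4'$ satisfy (T3) with $\nu=\beta'$, $a=r$ and $\delta\lesssim\rho/n$. Since $\bar hr=\langle v,\phi\rangle-T'r$, we have
$$\|\bar hr\|^2_{\beta'}\lesssim\rho\|v\|^2+\varepsilon^2\rho^2.$$
Also $\|\bar h\|^2_{\beta'\times\beta'}\lesssim\varepsilon d^2\rho$ by (1). Using $1/n\le\varepsilon\le\rho$, we obtain $\mathrm{Var}\,U_3\lesssim\varsigma\|v\|^2+\varsigma^2$.

We now apply Chebyshev's inequality in three cases.

**Case 1: the null.** Here $|\langle g,\bar u\rangle|\lesssim\varepsilon\sqrt{\varepsilon\rho}$, so $|\mathbb EU_1|\ll\alpha^2$. By (6), $\|r\|^2_{\beta'}\lesssim\varepsilon^2\rho$. Since $M\preceq I$, this gives $\mathbb EU_2\lesssim\varepsilon^2\rho$. It also gives $\|v\|^2,|\mathbb EU_3|\lesssim\varepsilon^2\rho^2$. The test accepts.

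**Case 2: the alternative, with $\langle g,\bar u\rangle\ge-\alpha^2/10$.** Then $\mathbb EU_1\ge\alpha^2/5$, and $U_1$ rejects.

**Case 3: the alternative, with $\langle g,\bar u\rangle<-\alpha^2/10$.** This is inner product manipulation. By Cauchy–Schwarz,
$$q:=\int\langle g,\phi\rangle^2d\beta'\ge\frac{\alpha^4}{100\varepsilon}.$$
Since $q\lesssim\alpha^2\rho$, we get $\rho\gg\varepsilon+\alpha^2$, and therefore $\rho\le2d^2/n$. By (5) and (6),
$$q/2\le\|r\|^2_{\beta'}\le2q,\qquad\langle g,v\rangle\ge q/2.$$

Write $A=\Sigma-I$. By (T1), the negative part of $\langle\mu,(M-I)\mu\rangle$ is
$$\lesssim|\mathrm{tr}(A\mu^2)|+|\mathrm{tr}(A\mu A\mu)|+\varepsilon\|\mu\|^2\lesssim\alpha\|\mu\|_{op}\|\mu\|+\varepsilon\|\mu\|^2\ll\alpha^4/\varepsilon.$$
So $\mathbb EU_2\ge q/3\gg\varepsilon^2\rho$. If $n\gg N_2$, then also $q\gg\rho/\sqrt n$, and $U_2$ rejects.

Next, $\|v\|^2\ge q^2/(16\alpha^2)$, whereas $|\langle r,T'r\rangle|\lesssim q\sqrt{\varepsilon\rho}\ll q^2/\alpha^2$. So
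$$\mathbb EU_3\ge\|v\|^2/2\gtrsim\alpha^6/\varepsilon^2.$$
The right side is $\gg\varsigma$ if $n\gg N_3$, and $\gg\varepsilon^2\rho^2$ if $n\gg N_4$. Thus $U_3$ rejects if $n\gg N_3+N_4$. Since $n\gg n^*$, one of $U_2,U_3$ rejects. ∎

## 5 ATTACK TECHNIQUES

In this section, we give two attacks. Each constructs priors on the null and the alternative whose sample laws are at TV distance below $1/3$. Unused coordinates are filled with independent standard Gaussians.

### 5.1 SCALED OPPOSITE COVARIANCE

**Theorem 2.** *For $\varepsilon\le1/8$, every test under Huber contamination needs $\Omega(N_0+N_1)$ samples.*

*Proof.* Let $p=\lfloor d/4\rfloor$ and $\gamma=\alpha^2/(4p)$. Regard a Haar unitary $O\in U(p)$ as a real $2p\times2p$ matrix, and put
$$A=\sqrt\gamma\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad\|A\|=\alpha.$$
The null is $\mathcal N(0,I)$. Under the alternative, sample $i$ has law $\mathcal N(0,I+\xi_iA)$, with i.i.d. scalars $\xi_i$.

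Take an independent copy $(A',\xi')$. Then $\det(I-cAA')=\prod_{j\le p}|1-c\gamma e^{\mathrm i\vartheta_j}|^4$, where the $\vartheta_j$ are Haar eigenphases. Apply (T5) to $f(\vartheta)=-2\sum_i\log|1-\xi_i\xi_i'\gamma e^{\mathrm i\vartheta}|$. Given $\xi,\xi'$, the second moment in (T4) is at most
$$\exp\sum_{l\ge1}\gamma^{2l}S_l^2/l,\qquad S_l=\sum_i(\xi_i\xi_i')^l.$$
Taking $\xi_i=1$ proves the bound $\Omega(N_0)$.

Now suppose $N_1\ge N_0$, so that $\gamma/\varepsilon^2\le2\varepsilon\le1/4$. Let $\xi_i=-(1-\varepsilon)/\varepsilon$ with probability $\varepsilon$, and $\xi_i=1$ otherwise. Put $\delta=\gamma^2n/\varepsilon^3=O(n/N_1)$.

Restrict to at most $100\varepsilon n$ outliers, an event of probability at least $0.99$. Cauchy–Schwarz gives $|S_1|\le101n/\varepsilon$ and $S_2\le101n/\varepsilon^3$. So the terms with $l\ge2$ sum to $O(\delta^2)$.

The variables $\xi_i\xi_i'$ are centered, with magnitude and variance at most $\varepsilon^{-2}$. For $t\le101n/\varepsilon$, Bernstein's inequality gives
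$$\Pr(|S_1|>t)\le2\exp\big(-t^2\varepsilon^3/(70n)\big).$$
The restricted second moment is therefore $1+O(\delta)$ for small $\delta$, and (T4) finishes the proof. ∎

#### 5.1.1 Toy Example

Let the clean law be $\mathcal N(0,1.1)$ and let $\varepsilon=0.2$. The attacker multiplies the excess variance by $-4$ and sends $\mathcal N(0,0.6)$. The mixture has variance exactly $1$.

### 5.2 COLLUDING ATOMS

The outliers above form a cluster, which filtering removes once $n\gg N_1$. The next attack hides the cluster with negatively correlated noise. Because samples must be i.i.d., the attacker draws them from a finite pool of correlated points. Repeated draws then expose part of the pool, and we must hide that evidence too.

**Theorem 3.** *There is a constant $C$ such that, if $N_0\le n\le\min\{N_2,N_3+N_4\}/L^C$, then no test with $n/2$ samples succeeds under Huber contamination.*

Put $s=n\alpha^4/(\varepsilon^2d^2)$ and $\lambda_0=n\alpha^2/(\varepsilon d^2)$. Then
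$$s^2\varepsilon^2n=(n/N_2)^3\ll1,\qquad s^2\lambda_0^2\varepsilon n=(n/N_3)^5,\qquad\lambda_0\alpha/\varepsilon=n/N_4.\tag{8}$$
Since $s\varepsilon^2n=(n/N_0)^2\ge1$, we have $s\ll1$ and $\varepsilon^2n\gg1$. Also $\alpha^2/(\varepsilon^2d)\le s$, so $d\gg1$.

Moreover, $\lambda_0\ll1$. If $n\ll N_4$, this follows from (8). Otherwise $N_0\le n\ll N_3$, which forces $d\alpha\ge1$, and $\lambda_0=(n/N_3)(d\alpha)^{-2/5}$. In particular, $\varepsilon n\le d^2$.

Let $p=\lfloor d/2\rfloor$ and $w=\Theta(\alpha^2/(\varepsilon d^2))$. Then $nw\ll1$ and $d^2nw^2=\Theta(s)$. The following lemma lets us replace random labels by their means.

**Lemma 2.** *Let $X$ be an $O(n)\times p$ matrix whose row subsets satisfy $\|X_S\|_{op}^2\lesssim d+|S|$, and let $K=XX^\top$. Let $U=\mathrm{diag}(u_i)$ have independent entries in $[-w,w]$, and put $\pi_i=\mathbb E|u_i-\mathbb Eu_i|/w$. Suppose*
$$\sum\pi_i\lesssim\varepsilon n,\qquad s^2\sum\pi_i^2\ll1.$$
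*Then $\mathbb E_U\,\mathcal N(0,I+UK+KU)^{\otimes p}$ is within TV distance $o(1)$ of $\mathcal N(0,I+\bar UK+K\bar U)^{\otimes p}$, where $\bar U=\mathbb EU$.*

*Proof.* Put
$$\Xi=\mathrm{diag}(\xi)=U-\bar U,\qquad\Delta=\Xi K+K\Xi,\qquad\Gamma=(I+\bar UK+K\bar U)^{-1}.$$
Restrict to $\|\xi\|_1\lesssim\varepsilon nw$, which has probability $1-o(1)$. Let primes denote an independent copy. The matrix $Z=\Gamma\Delta\Gamma\Delta'$ has rank at most $2p$ and spectral radius $\varrho\lesssim(nw)^2\ll1$. Thus
$$\det(I-Z)^{-p/2}\le\exp\big(\tfrac p2\mathrm{tr}Z+p^2\varrho^2\big).$$
By (T4) and Cauchy–Schwarz, it suffices to bound the expectations of $e^{p\,\mathrm{tr}Z}$ and $e^{2p^2\varrho^2}$ by $1+o(1)$. We need the restriction only for the latter.

Let $\Pi=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ and $W=[\sqrt wX,\;\bar UX/\sqrt w]$. Then $\bar UK+K\bar U=W\Pi W^\top$ and $\|W\|_{op}^2\lesssim nw$. Woodbury's identity gives
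$$\Gamma=I-WRW^\top,\qquad\|R\|_{op}\le2.\tag{9}$$

*The trace.* With $\circ$ denoting the entrywise product,
$$\mathrm{tr}Z=\xi^\top H\xi',\qquad H=2\,\Gamma\circ(K\Gamma K)+2\,(\Gamma K)\circ(K\Gamma).$$
By (9), rows of $\Gamma-I$ have norm $\lesssim w\sqrt{nd}$. Rows of $\Gamma K$ and $K\Gamma$ have norm $\lesssim\sqrt{nd}$. Rows of $K\Gamma K$ have norm $\lesssim n\sqrt{nd}$, and its diagonal entries are $\lesssim nd$. So the symmetric matrix $H$ has absolute row sums at most some $\eta\lesssim nd$.

Let $\sigma_i^2=\mathrm{Var}\,u_i\le2w^2\pi_i$. Since $|p\,\xi_i(H\xi')_i|\lesssim s\ll1$,
$$\mathbb E_\xi e^{p\,\mathrm{tr}Z}\le\exp\Big(p^2\sum_i\sigma_i^2(H\xi')_i^2\Big)\le\exp\Big(p^2\eta\sum_{i,j}|H_{ij}|\,\sigma_i^2(\xi_j')^2\Big).$$
Each $j$ contributes $\lesssim s^2$ to the last exponent. Averaging over $\xi'$, with $e^x\le1+2x$ on $[0,1]$, gives at most $\exp(2p^2\eta^2\sum\sigma_i^4)$. This exponent is $\lesssim s^2\sum\pi_i^2\ll1$.

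*The spectral radius.* For any $\zeta>0$, we have $\Delta=V\Pi V^\top$ with $V=[\zeta X,\;\Xi X/\zeta]$. Hence $\varrho\le\|V^\top\Gamma V'\|_{op}^2$. Optimizing $\zeta$ gives
$$\varrho\lesssim n\|X^\top\Xi\Gamma\Xi'X\|_{op}+\|X^\top\Gamma\Xi X\|_{op}^2+\|X^\top\Gamma\Xi'X\|_{op}^2.$$
Decomposing $|c|$ into level sets gives $\|X^\top\mathrm{diag}(c)X\|_{op}\lesssim d\|c\|_\infty+\|c\|_1$. Put $a=w(d+\varepsilon n)$ and $\ell=\sum|\xi_i\xi_i'|/w^2$. By (9),
$$\|X^\top\Gamma\Xi X\|_{op}\lesssim a,\qquad\|X^\top\Xi\Gamma\Xi'X\|_{op}\lesssim w^2(d+\ell)+wa^2.$$
Thus $\varrho\lesssim nw^2(d+\ell+\varepsilon^2n)$. Since $\ell\lesssim\varepsilon n\le d^2$,
$$p^2\varrho^2\lesssim s^2(1+\ell+\varepsilon^2n).$$
Without the restriction, $\ell$ is a sum of independent variables in $[0,4]$ with mean $\sum\pi_i^2$. The required bound follows from (8) and $s^2\sum\pi_i^2\ll1$. ∎

*Proof of Theorem 3.*

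*Designs.* A design consists of a variance $t$, a clean rate $\nu\in[n,2n]$, and finitely many atom types. Each type has a Poisson number of atoms, a rate, and a label in $[-w,w]$.

Draw a $p\times p$ matrix $A$ with i.i.d. $\mathcal N(0,t)$ entries. Let $G$ be the law of $(x,Ax+z)$ for independent standard Gaussians $x,z$. Its covariance satisfies
$$\sqrt2\|A\|\le\|\Sigma-I\|\le2\|A\|+\|A\|^2.$$
An atom $a$ with label $u_a$ is the point $(x_a,y_a)$, where $x_a$ is standard Gaussian and
$$y_a=(1/2+u_a/t)\,Ax_a+z_a.$$
So an atom with label $-w$ reports a negative multiple of the clean signal. Independently in each coordinate, the noises are centered Gaussian with covariance
$$\mathrm{Cov}(z_a,z_b)=\delta_{ab}-(u_a-t/2)(u_b-t/2)\langle x_a,x_b\rangle/t.$$
With $m$ atoms and $t\le w$, this is positive semidefinite with probability $1-o(1)$ provided
$$w^2(m+d)=o(t).\tag{10}$$
When $t=0$, we use zero labels and independent standard Gaussian atoms.

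Observe a Poisson process with intensity $\nu G+\sum_a\mathrm{rate}(a)\,\delta_{(x_a,y_a)}$. With probability $1-o(1)$, randomly ordering it supplies at least $n/2$ i.i.d. samples from the normalized intensity. If the total atom rate is at most $\varepsilon n/2$, that distribution is an $\varepsilon/2$ Huber contamination of $G$.

Give clean points the label $t/2$, and group the distinct observed points by multiplicity. The group sizes are independent Poisson variables. Given these sizes, the labels are independent, with laws that depend only on multiplicity. The observed $x$'s are i.i.d. Gaussian, so their matrix $X$ satisfies the hypothesis of Lemma 2 by (T1). Given $X$ and the labels, each coordinate of the $y$'s has covariance $I+UK+KU$.

Two designs are therefore indistinguishable if their groups have the same expected sizes and mean labels, and both designs satisfy Lemma 2.

*Matching multiplicities.* Put $\kappa=\varepsilon n/20$, $\lambda=L\lambda_0$ and $J=\lceil L\rceil$. Let $\lambda_1,\dots,\lambda_J$ be the extrema of the Chebyshev polynomial of degree $J-1$, rescaled to $[J^{-2},1]$. Lagrange interpolation gives coefficients $c_i$ such that $f(\lambda)=\sum c_if(\lambda_i)$ for all polynomials of degree below $J$. Their signs alternate, so $\sum|c_i|$ is the magnitude of that Chebyshev polynomial at $\lambda$. Hence
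$$\sum|c_i|\le\Big(\frac{J+1}{J-1}\Big)^{J-1}\le e^2.$$

Type $0$ has rate $\lambda$ and expected count $\kappa e^\lambda/\lambda$. Type $i$ has rate $\lambda_i$ and expected count $\kappa\lambda|c_i|e^{\lambda_i}/\lambda_i^2$. Let $\mathcal A$ contain type $0$ and the types with $c_i<0$, and let $\mathcal B$ contain the rest.

Let $a_j,b_j$ be the expected numbers of atoms in $\mathcal A,\mathcal B$ that are seen exactly $j$ times. Then
$$a_j-b_j=\frac{\kappa\lambda}{j!}\Big(\lambda^{j-2}-\sum_ic_i\lambda_i^{j-2}\Big).$$
So $a_j=b_j=O(\kappa\lambda/j!)$ for $2\le j\le J+1$, while $a_1=(1+o(1))\kappa$ and $b_1=o(\kappa)$.

In every design below, with probability $1-o(1)$, no multiplicity exceeds $J+1$ and the total atom rate is at most $10\kappa$. Each alternative uses $t_1=\alpha^2/p^2$, so $\|\Sigma-I\|\ge\alpha$ with probability $1-o(1)$. It has $O(\kappa/\lambda)$ atoms, and (10) holds because
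$$\frac{w^2(\kappa/\lambda+d)}{t_1}=O\Big(\frac1L+\frac{\alpha^2}{\varepsilon^2d}\Big).$$

**Case 1: $n\ll N_3$.** Both designs use clean rate $n$, all types in $\mathcal A\cup\mathcal B$, and a decoy type with rate $1$ and expected count $e\kappa$. The null has $t=0$. The alternative labels $\mathcal A$ by $-w$, $\mathcal B$ by $+w$, and decoys by $0$, where
$$w(a_1-b_1)=nt_1/2.$$
All mean labels are then zero. Singletons have $\pi_i\lesssim\varepsilon$. Decoys contribute $\kappa/j!$ to the expected size of group $j$, so the $O(\varepsilon n)$ repeated points have $\pi_i\lesssim\lambda$. Hence $\sum\pi_i\lesssim\varepsilon n$, and by (8),
$$s^2\sum\pi_i^2\lesssim s^2(\varepsilon^2n+\lambda^2\varepsilon n)\ll1.$$
Lemma 2 applies.

**Case 2: $n\ll N_4$.** All atoms have label $-w$. The alternative uses only $\mathcal A$, with clean rate $n+b_1$. The null uses only $\mathcal B$, with clean rate $n+a_1$ and variance
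$$t_0=L^6\,\frac{\alpha^4}{\varepsilon^2d^4}\,(\kappa\lambda+d)\ll t_1.$$
Since $\mathcal B$ has $O(L^4\kappa\lambda)$ atoms in expectation, (10) holds with probability $1-o(1)$. Choose $w$ by
$$2w(a_1-b_1)=(n+b_1)t_1-(n+a_1)t_0.$$
The expected group sizes and mean labels now agree. Singletons have $\pi_i\lesssim\varepsilon$, and repeated points have $\pi_i=0$. So Lemma 2 applies to both designs.

It remains to make the second design a valid null. If $\kappa\lambda\ge d$, then with probability $1-o(1)$,
$$\|A\|^2\lesssim d^2w^2\kappa\lambda\lesssim\lambda_0^2\alpha^2\ll\varepsilon^2.\tag{11}$$

If $\kappa\lambda<d$, replace $A$ in the definition of $G$ by $\bar A=\mathbb E[A\mid\text{atoms}]$. In each coordinate, the atoms' responses have covariance at least $I/2$. Their covariances with the corresponding row of $A$ are $(t_0/2-w)x_a$. Thus $\mathbb E\|\bar A\|^2\lesssim d^2w^2\kappa\lambda$, and $\bar A$ satisfies (11).

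Given the atoms and the matrix $X_c$ of clean $x$'s, this replacement preserves the mean of the clean responses. It changes their covariance in each coordinate from $I+X_cSX_c^\top$ to $I$, where $0\preceq S\preceq t_0I$. The KL divergence is $\lesssim d^2(nt_0)^2\lesssim s^2$, so the sample law changes by $o(1)$.

In either situation, $\|\Sigma-I\|\ll\varepsilon$. By (T1), the log-likelihood ratio of $G$ to $\mathcal N(0,I)$ is at least $-\varepsilon/2$ outside a set of negligible $\mathcal N(0,I)$-mass. So $G$ is within negligible TV distance of an $\varepsilon/2$ Huber contamination of $\mathcal N(0,I)$. Adding the atoms keeps the total contamination at most $\varepsilon$.

In both cases, conditioning the priors on validity changes the sample laws by $o(1)$. ∎

**Remark 2.** The terms $N_3$ and $N_4$ correspond to the two ways of hiding repeated points. The attacker either dilutes them with decoys or imitates them under the null.

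## 6 CASE STUDY

We now combine the bounds and examine the resulting regimes.

**Corollary 1.** *There is a constant $C$ such that, whenever $\varepsilon\le\alpha/\log^C(d/\alpha)$, the sample complexity of covariance testing is $n^*$ up to a factor $\log^{O(1)}(d/\alpha)$. This holds under both TV and Huber contamination.*

*Proof.* Since $\log n^*=O(\log(d/\alpha))$, Theorem 1 gives the upper bound. Theorem 2 gives the lower bound unless $\min\{N_2,N_3+N_4\}$ exceeds $N_0$ by a large power of $\log(d/\alpha)$. In that case, Theorem 3 supplies the remaining term. ∎

Each of the five terms determines the answer somewhere. The table omits logarithmic factors.

| $\varepsilon$ | $\alpha$ | Clean testing | Robust testing | Learning | Term |
|---|---|---|---|---|---|
| $d^{-0.6}$ | $1$ | $d$ | $d$ | $d^2$ | $N_0$ |
| $d^{-0.1}$ | $1$ | $d$ | $d^{1.7}$ | $d^2$ | $N_1$ |
| $d^{-0.35}$ | $1$ | $d$ | $d^{1.1}$ | $d^2$ | $N_2$ |
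| $d^{-0.8}$ | $d^{-0.6}$ | $d^{2.2}$ | $d^{2.24}$ | $d^{3.2}$ | $N_3$ |
| $d^{-0.7}$ | $d^{-0.65}$ | $d^{2.3}$ | $d^{2.55}$ | $d^{3.3}$ | $N_4$ |

### 6.1 DISCUSSION

For constant $\alpha$, robustness costs only logarithmic factors up to $\varepsilon=d^{-1/2}$. Colluding atoms are an optimal attack from there to $\varepsilon=d^{-2/7}$, and the scaled opposite covariance is optimal beyond that point. Deleting clean mass gains the adversary at most logarithmic factors.

Our result concerns sample complexity only, since the filter searches over exponentially many subsets. We have not optimized the logarithms, and the upper bound does not cover $\alpha$ within a polylogarithmic factor of $\varepsilon$.

## 7 CONCLUSION

We determined the sample complexity of robust Gaussian covariance testing from i.i.d. data, up to logarithmic factors. After filtering, outliers can conceal a covariance perturbation only by having a negative inner product with it. The optimal rate is the number of samples needed to remove or detect such outliers.
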